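\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\A}{\mathbb A}
\newcommand{\PP}{\mathbb P}
\newcommand{\cube}{\square}
\newcommand{\PSD}{\mathrm{PSD}}
\DeclareMathOperator{\core}{core}

\title{Nonlinear Successive Difference Substitutions\\
Are Complete up to Square Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce a nonlinear version of the successive difference substitution
method (NSDS). We prove that a nonzero polynomial with rational coefficients is
nonnegative on $\R^n_+$ if and only if finitely many steps of NSDS, chosen
according to the polynomial, turn it on every branch into a square times a
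polynomial with nonnegative coefficients. All substitutions after the first are
subtraction-free. The proof uses resolution of singularities and gives no
practical bound on the number of steps.
\end{abstract}

\section{Introduction}

The successive difference substitution method (SDS) of L.~Yang \cite{Yang}
proves that a form is nonnegative on $\R^n_+$ by ordering the variables in all
possible ways, passing to their differences, and repeating until no negative
coefficient is left. For two variables, one step consists of
\begin{equation}\label{eq:classical}
(x_1,x_2)\to(x_1+x_2,\,x_2),\qquad (x_1,x_2)\to(x_1,\,x_1+x_2).
\end{equation}
Such a proof is checked by expanding polynomials, and it is evident that its
cases cover $\R^n_+$. Y.~Yao \cite{Yao} found a weighted version that terminates
on every positive definite form and on every form that takes a negative value.
Hou and Shao \cite{HS} bounded the number of steps needed for integral forms.

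The difficulty lies with nonnegative forms that have zeros, that is, with sharp
inequalities. Xu and Yao \cite{XY} used a majorization order on monomials to
obtain a necessary condition for termination with arbitrary weights (KSDS), and
gave a nonnegative ternary sextic that violates it. Sloth \cite{Sloth} gave a
nonnegative polynomial for which every simplicial subdivision fails. Thus
certificates made from linear substitutions, including the recent ones in
\cite[Section~4]{ADHS}, cannot reach all nonnegative forms. P\'olya's
multipliers reach only special forms with zeros \cite{CPR}.

We show that the principle behind SDS, to substitute and then inspect the signs
of the coefficients, does lead to a complete method. The main new ingredient is
the substitution
$$
x_j\ \to\ \frac{x_i+x_jR(x_i)}{1+x_j},
$$
where $R$ is a decreasing rational function of a simple shape. In
\eqref{eq:classical} one asks which variable is larger. Here one asks which
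variable is farther from the fixed point of $R$. This fixed point may be a
complicated algebraic function of the other variables, but it never appears in
the substitution.

\medskip\noindent
\textbf{Main result.} A nonzero polynomial $f\in\Q[x_1,\ldots,x_n]$ is
nonnegative on $\R^n_+$ if and only if some finite sequence of the branching
steps of Definition~\ref{def:steps} turns $f$, on every branch, into the square
of a rational function times a polynomial with nonnegative coefficients. Every
substitution after the first is subtraction-free.

\medskip
The same steps refute every unsolvable system of strict polynomial inequalities
on $\R^n_+$ with rational coefficients (Theorem~\ref{thm:system}). The main
result becomes false if the first substitution, the new substitution, or the
square factors are omitted (Theorem~\ref{thm:sharp}). Unlike those of KSDS, our
substitutions depend on $f$, and we make no claim of efficiency.

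The closest earlier results come from algebraic geometry. Hironaka's theorem
\cite{Hir} makes a polynomial a monomial times a unit in suitable analytic
charts; see also \cite{BM}. Gromov \cite{Gro} and Bodn\'ar, Hauser, Schicho and
Villamayor \cite{BHSV} showed that a blow-up of affine space along a smooth
center is covered by rational charts. We use Hironaka's theorem, and our new
substitution is modelled on those charts. The cited results give neither
subtraction-free maps of the whole orthant nor a covering that can be recognized
without proving further inequalities. These two properties are what make a
family of charts a proof in the sense of SDS.

Section~2 describes NSDS and shows that its answers are correct. Section~3
proves the main result. Section~4 shows why the nonlinear features are needed,
and Section~5 lists some open questions.

\section{Nonlinear successive difference substitution -- NSDS}

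Let $X=(x_1,\ldots,x_n)$, $\R^n_+=[0,\infty)^n$ and $O=(0,\infty)^n$. We write
$f\in\PSD$ if $f\ge0$ on $\R^n_+$. Polynomials need not be homogeneous.
Coefficients are rational, except in Section~4.

\begin{definition}
As in \cite{Yao}, a polynomial is \emph{trivially positive} if it has no
negative coefficient, and \emph{trivially negative} if its value at
$(1,\ldots,1)$ is negative. A rational function is \emph{subtraction-free} if it
is a quotient of two nonzero trivially positive polynomials.
\end{definition}

\begin{definition}
A nonzero rational function $g$ can be written as $h^2g_0$, where $h$ is a
rational function and $g_0$ is a square-free polynomial. We put $\core(g)=g_0$.
It is unique up to a positive constant factor.
\end{definition}

A \emph{substitution} is an $n$-tuple $\varphi$ of algebraically independent
rational functions of $X$, regarded as a map. It takes $g$ to $g\circ\varphi$.
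In the formulas below, variables that are not mentioned stay unchanged. Note
that $\core(g\circ\varphi)=\core(\core(g)\circ\varphi)$.

\begin{definition}\label{def:steps}
A \emph{step} is a finite set of substitutions of one of the following types.
Here $P$ and $Q$ denote nonzero trivially positive polynomials.
\begin{itemize}
\item[(F)] \emph{Fold.} For positive rationals $a_i\ne b_i$, the single
substitution
$$x_i\to\Big(\frac{b_ix_i-a_i}{x_i-1}\Big)^2,\qquad i=1,\ldots,n.$$

\item[(B)] \emph{Box step.} Take finitely many boxes $\prod_i[a_i,b_i]$, with
rational endpoints $a_i<b_i$, whose union is $[0,1]^n$. They may overlap. Each
box gives the substitution
$$x_i\to\frac{a_i+b_ix_i}{(1-a_i)+(1-b_i)x_i},\qquad i=1,\ldots,n.$$

\item[(S)] \emph{Stretch.} For one index $j$, the single substitution
$x_j\to P(X)/Q(X)$. The lowest exponent of $x_j$ in $P$ must exceed the lowest
in $Q$, and likewise for the highest exponents.

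\item[(D)] \emph{Difference step.} Take $J\subseteq\{1,\ldots,n\}$ with
$|J|\ge2$. Let $R(y)=P/Q$, where $P,Q$ are polynomials in a new variable $y$ and
the $x_l$ with $l\notin J$, and every exponent of $y$ in $Q$ exceeds every
exponent of $y$ in $P$. Each $i\in J$ gives the substitution
$$x_j\to\frac{x_i+x_jR(x_i)}{1+x_j},\qquad j\in J\setminus\{i\}.$$
\end{itemize}
\end{definition}

The substitutions (B), (S) and (D) are subtraction-free. The classical step
\eqref{eq:classical} is a combination of (B) and (S). Indeed, apply
$x_1\to x_1x_2$ and bisect the first side of $[0,1]^n$. The original $x_1$
becomes $x_2(1+2x_1)$ or $x_1x_2/(2+x_1)$. In the first case apply
$x_1\to x_1/(2x_2)$. In the second apply $x_2\to x_2(2+x_1)/2$ and then
$x_1\to2x_1/x_2$.

\begin{lemma}\label{lem:cover}
The substitutions of a step map $O$ into $\R^n_+$ wherever they are defined, and
the union of the images is dense in $\R^n_+$.
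\end{lemma}

\begin{proof}
The first assertion is clear. In (F), each function takes all positive values
between its zero and its pole. In the coordinates $x_i/(1+x_i)$, a substitution
(B) is the affine map of $[0,1]^n$ onto its box. In (S), fix positive values of
the other variables. Then $P/Q$ tends to $0$ and to $\infty$ with $x_j$, so it
takes all positive values.

For (D), take a point of $O$ and fix its coordinates $x_l$, $l\notin J$. The
number $yR'(y)/R(y)$ is a weighted mean of the exponents of $y$ in $P$ minus a
weighted mean of those in $Q$. Hence
$$\frac{d\log R}{d\log y}\le-1 .$$
So $R$ has a unique fixed point $y_0>0$. On the logarithmic scale, $R(y)$ lies
on the opposite side of $y_0$ from $y$, and at least as far away. Choose
$i\in J$ with $|\log(x_i/y_0)|$ maximal. Then every $x_j$ with $j\in J$ lies in
the closed interval with endpoints $x_i$ and $R(x_i)$. The numbers
$(x_i+tR(x_i))/(1+t)$, $t>0$, are dense in this interval. Thus the point lies in
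the closure of the image of the $i$-th substitution.
\end{proof}

Call a tuple $(g_1,\ldots,g_m)$ of nonzero rational functions \emph{solvable} if
all its members are positive on some common nonempty open subset of $O$. By
Lemma~\ref{lem:cover}, for every step $\Phi$,
\begin{equation}\label{eq:equiv}
(g_1,\ldots,g_m)\text{ is solvable}\iff
(g_1\circ\varphi,\ldots,g_m\circ\varphi)\text{ is solvable for some }
\varphi\in\Phi .
\end{equation}
In particular, a nonzero polynomial $g$ is in $\PSD$ if and only if
$\core(g\circ\varphi)\in\PSD$ for all $\varphi\in\Phi$. So any answer of the
following algorithm is correct, whatever choices are made.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm NSDS}\\
\hline
Input: a nonzero polynomial $f\in\Q[X]$.\\
N1: Choose a fold $\varphi$ and let $\mathcal F=\{\core(f\circ\varphi)\}$.\\
N2: Delete the trivially positive members of $\mathcal F$.\\
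\qquad N21: If $\mathcal F$ is empty, answer ``$f\in\PSD$''.\\
\qquad N22: If a member of $\mathcal F$ is trivially negative, answer
``$f\notin\PSD$''.\\
N3: For each $g\in\mathcal F$, choose a step $\Phi$ of type (B), (S) or (D),\\
\qquad and replace $g$ by the polynomials $\core(g\circ\varphi)$,
$\varphi\in\Phi$. Return to N2.\\
\hline
\end{tabular}
\end{center}

\begin{definition}
A \emph{substitution tree} is a finite rooted tree in which the edges leaving
each inner node are labelled by the members of one step. The step at the root is
a fold, and all others have type (B), (S) or (D). We identify a leaf with the
composition of the substitutions on the path to it.
\end{definition}

\section{Admissible charts and the main result}

In this section we use the coordinates
$$u_i=\frac{x_i}{1+x_i},\qquad i=1,\ldots,n,$$
in which $O$ is the interior of the cube $\cube=[0,1]^n$. A rational function or
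map is \emph{regular on} $\cube$ if it is defined at every point of $\cube$. For
$p\in\cube$, let $T_p$ be the span of the vectors
$\partial_i=\partial/\partial u_i$ with $0<p_i<1$. It is the tangent space of
the open face containing~$p$.

The first part of the next lemma is the classical theorem of Bernstein and
P\'olya.

\begin{lemma}\label{lem:stretch}
\leavevmode
\begin{enumerate}
\item A rational function that is regular and positive on $\cube$ is
subtraction-free in $X$.
\item Let $\lambda$ be regular on $\cube$, with $\lambda=0$ for $u_j=0$,
$\lambda=1$ for $u_j=1$, and $\partial_j\lambda>0$ on $\cube$. Then
$u_j\to\lambda$ is a stretch. It is a diffeomorphism of $\cube$ that maps each
face onto itself.
\end{enumerate}
\end{lemma}

\begin{proof}
1. It suffices to treat a polynomial $E(u)$. Expand it in the basis
$\prod_i\binom M{\alpha_i}u_i^{\alpha_i}(1-u_i)^{M-\alpha_i}$. As $M\to\infty$,
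the coefficients differ from $E(\alpha/M)$ by $O(1/M)$, as one checks on
monomials. So they are positive for large $M$. Both $u_i$ and $1-u_i$ are
subtraction-free.

2. The functions $\lambda/u_j$ and $(1-\lambda)/(1-u_j)$ are regular and
positive on $\cube$. So the substitution is $x_j\to\lambda/(1-\lambda)=x_je$,
with $e$ regular and positive on $\cube$. By part~1, $x_je$ is subtraction-free.
It tends to $0$ and to $\infty$ with $x_j$, which is the condition on the
exponents in (S). The last assertion is clear.
\end{proof}

Fix nonzero $f_1,\ldots,f_m\in\Q[X]$. Let $Y_0=(\PP^1)^n$, with coordinates
$v_1,\ldots,v_n$, and put
$$F_\nu=f_\nu(v_1^2,\ldots,v_n^2),\qquad \nu=1,\ldots,m.$$
All varieties and morphisms are defined over $\Q$. We use three standard
results.
\begin{itemize}
\item \emph{Resolution} (\cite{Hir}; see \cite[Chapter~3]{Kol}). There is a
sequence $Y_N\to\cdots\to Y_0$, in which $Y_{k+1}$ is the blow-up of $Y_k$ along
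a smooth irreducible closed subvariety $C_k$ of codimension at least $2$, such
that the zeros and poles of all the $F_\nu$ on $Y_N$ lie in one divisor with
simple normal crossings.

\item \emph{Local structure of \'etale maps} (\cite[Tag~00UE]{Stacks}). If a
morphism $z\colon Z\to\A^q$ is \'etale at a point, then a Zariski neighborhood
of this point is isomorphic over $\A^q$ to an open subset of a hypersurface
$G(z,\eta)=0$ in $\A^{q+1}$ on which $\partial G/\partial\eta\neq0$.

\item \emph{Sard's theorem} (\cite[Chapter~9]{BCR}). The critical values of a
smooth semialgebraic map from a manifold to $\R^q$ lie in a proper algebraic
subset of $\R^q$.
\end{itemize}
We fix such a sequence of blow-ups. Each $C_l(\R)$ is a compact manifold,
possibly empty. For $l\ge k$, let $\pi\colon C_l(\R)\to Y_k(\R)$ denote the
projection.

\begin{definition}
A \emph{chart of level $k$} is a rational map $\varphi$ from $u$-space to $Y_k$
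that is regular on $\cube$ and has invertible differential at every point of
$\cube$. It is \emph{admissible} if
\begin{equation}\label{eq:T}
d\varphi(T_p)+d\pi\big(T_\xi C_l(\R)\big)=T_{\varphi(p)}Y_k(\R)
\end{equation}
whenever $k\le l<N$, $p\in\cube$, $\xi\in C_l(\R)$ and $\varphi(p)=\pi(\xi)$.
\end{definition}

Thus the faces of an admissible chart are transversal to all the centers that
remain to be blown up. Composing with a stretch from
Lemma~\ref{lem:stretch}(2) preserves admissibility. For a box
$\Pi\subseteq\cube$, let $\varphi_\Pi$ be the composition of $\varphi$ with the
affine map of $\cube$ onto $\Pi$ used in (B).

\begin{lemma}\label{lem:generic}
\leavevmode
\begin{enumerate}
\item There is an admissible chart of level $0$ of the form
$v_i=(b_ix_i-a_i)/(x_i-1)$, with positive rationals $a_i\ne b_i$.
\item Let $\varphi$ be admissible and let $\Pi\subseteq\cube$ be a box. By an
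arbitrarily small change of those endpoints that differ from $0$ and $1$, we can
make $\Pi$ rational and $\varphi_\Pi$ admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
1. These formulas define a chart whose facets lie in $v_i=a_i$ and $v_i=b_i$. It
is admissible if, for every $l$ and every nonempty index set $S$, the points of
$\prod_{i\in S}\{a_i,b_i\}$ are regular values of $(v_i)_{i\in S}$ on $C_l(\R)$.
By Sard's theorem this holds for $(a,b)$ outside a proper algebraic set.

2. Let $U$ be an open semialgebraic neighborhood of $\cube$ on which $\varphi$
is a local diffeomorphism. Then
$M_l=\{(u,\xi)\in U\times C_l(\R):\varphi(u)=\pi(\xi)\}$ is a manifold.
Condition \eqref{eq:T} says that the $du_i$ with $p_i\in\{0,1\}$ are linearly
independent on $M_l$ at $(p,\xi)$. So the part $M_{l,\Gamma}$ of $M_l$ over an
open face $\Gamma$ of $\cube$ is a manifold. Let $S$ be a nonempty set of
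coordinates that are nonconstant on $\Gamma$. For $\varphi_\Pi$ to be
admissible, it suffices that, for all $l,\Gamma,S$, each tuple of endpoints of
$\Pi$ lying in $(0,1)^S$ is a regular value of $(u_i)_{i\in S}$ on
$M_{l,\Gamma}$. Again this excludes only a proper algebraic set of endpoints.
\end{proof}

The next lemma moves a center to the place where all the $x_j$, $j\in J$, equal
the fixed point of a function $R$.

\begin{lemma}\label{lem:normal}
Let $\varphi$ be admissible of level $k<N$, and let $p\in\cube$ satisfy
$\varphi(p)\in C_k$. There are a rational box $\Pi$ that is a neighborhood of
$p$ in $\cube$, a composition $\Lambda$ of stretches, and data $J,R$ of a
difference step, such that $\psi=\varphi_\Pi\circ\Lambda$ is admissible of
level $k$ and the following hold. Put
$$z=(u_l)_{l\notin J},\qquad s=\frac y{1+y},\qquad r(z,s)=\frac R{1+R},\qquad
w(z,s)=s-r(z,s).$$
\begin{enumerate}
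\item The function $r$ is regular on the closed unit cube of $(z,s)$-space.
There we have $r(z,0)=1$, $r(z,1)=0$, and $0<r<1$ for $0<s<1$.
\item On this cube, $\partial w/\partial s\ne0$ wherever $w=0$.
\item On a Zariski open set containing $\cube$, the ideal of $\psi^{-1}(C_k)$ is
generated by the functions $u_i-u_j$ and $w(z,u_i)$, where $i,j\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The box.} Restrict $\varphi$ to a Zariski open set containing $\cube$ on
which it is an \'etale morphism. Then $Z=\varphi^{-1}(C_k)$ is smooth. By
\eqref{eq:T}, the $du_l$ with $p_l\in\{0,1\}$ are independent on the tangent
space of $Z$ at $p$. Extend them to a basis $(du_l)_{l\notin J}$ of its dual.
Then $|J|$ is the codimension of $C_k$, the projection $z$ is \'etale on $Z$ at
$p$, and $0<p_i<1$ for $i\in J$.

Identify a Zariski neighborhood of $p$ in $Z$ with an open subset of
$G(z,\eta)=0$, as above, and let $p$ correspond to the real point
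$(z_0,\eta_0)$. For $i\in J$, the coordinate $u_i$ on $Z$ is the restriction of
a rational function $\rho_i(z,\eta)$ regular at $(z_0,\eta_0)$. In an open
neighborhood of $p$, the set $Z(\R)$ is the graph $u_i=\rho_i(z,\eta(z))$, where
$\eta(z)$ is the root of $G$ near $\eta_0$. We take $\Pi$ inside this
neighborhood.

For $i\in J$, choose a short interval $[a_i,b_i]\subset(0,1)$ centered at $p_i$.
Let $[\alpha,\beta]=[\eta_0-\delta,\eta_0+\delta]$ and
$\kappa=1/(\delta\,\partial_\eta G(z_0,\eta_0))$, and set
$$
\gamma(z,s)=\kappa\,G\big(z,\alpha+(\beta-\alpha)s\big),\qquad
\sigma_i(z,s)=\frac{\rho_i\big(z,\alpha+(\beta-\alpha)s\big)-a_i}{b_i-a_i}.
$$
First take $\delta$ small, and then take the remaining sides of $\Pi$ short.
Uniformly for $z$ in these sides, we can make
\begin{equation}\label{eq:close}
\gamma(z,\cdot)\ \text{close to}\ 2s-1\ \text{coefficientwise},\qquad
\sigma_i(z,\cdot)\ \text{close to}\ \tfrac12\ \text{in }C^1[0,1],
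\end{equation}
to any prescribed accuracy. The accuracy needed below depends only on
$\deg_\eta G$. These conditions survive small changes of the constants. By
Lemma~\ref{lem:generic} we may therefore assume that $\alpha,\beta,\kappa$ and
$\Pi$ are rational and that $\varphi_\Pi$ is admissible. Pass to the coordinates
of $\varphi_\Pi$, keeping the same letters. Now $Z$ meets $\cube$ in the graph
$u_i=\sigma_i(z,s_0(z))$, $i\in J$, where $s_0(z)$ is the unique root of
$\gamma(z,\cdot)$ in $[0,1]$. This root is simple.

\emph{The stretches.} For $i\in J$ put
$$
\lambda_i(z,s)=\sigma_i(z,s)+\gamma(z,s)\left(
s\,\frac{1-\sigma_i(z,1)}{\gamma(z,1)}
-(1-s)\,\frac{\sigma_i(z,0)}{\gamma(z,0)}\right).
$$
Then $\lambda_i(z,0)=0$, $\lambda_i(z,1)=1$, and $\lambda_i=\sigma_i$ where
$\gamma=0$. For $\gamma=2s-1$ and $\sigma_i=\frac12$ the formula gives
$\lambda_i=s$. So $\partial\lambda_i/\partial s>0$ by \eqref{eq:close}, and
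$u_i\to\lambda_i(z,u_i)$ is a stretch by Lemma~\ref{lem:stretch}. Let $\Lambda$
be the composition of these stretches over $i\in J$. Then $\psi$ is admissible.

Let $Z'$ be defined by $u_i=u_j$ and $\gamma(z,u_i)=0$ for $i,j\in J$. Both $Z'$
and $\Lambda^{-1}(Z)$ meet $\cube$ in the set where $u_i=s_0(z)$ for all
$i\in J$. Near each point of this set, both are smooth of codimension $|J|$, and
$\Lambda$ maps $Z'$ into $Z$ by the choice of the $\rho_i$. Hence
$Z'=\Lambda^{-1}(Z)$ on a Zariski open set containing $\cube$.

\emph{The function $R$.} Fix an odd number $d=2e+1\ge\deg_\eta G$, and write
$$H(y)=(1+y)^d\,\gamma\Big(z,\frac y{1+y}\Big)=\sum_{l=0}^d H_l(z)\,y^l .$$
By \eqref{eq:close}, $H$ is close to $(y-1)(1+y)^{2e}$. The coefficients of
$y^e$ and $y^{e+1}$ in the latter are nonzero and opposite. So
$\omega(z)=-H_e/H_{e+1}$ is regular and close to $1$. In $(y+\omega)H$, the
coefficient of $y^{e+1}$ is identically zero. The other coefficients are close
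to those of $(y-1)(1+y)^d$, which are negative in degrees $0,\ldots,e$ and
positive in degrees $e+2,\ldots,d+1$. Therefore
$$
(y+\omega)H=yQ-P,\qquad P=\sum_{l=0}^{e}P_l(z)y^l,\qquad
Q=\sum_{l=e+1}^{d}Q_l(z)y^l,
$$
where all $P_l$ and $Q_l$ are regular and positive on the closed unit cube. They
are subtraction-free by Lemma~\ref{lem:stretch}. After clearing their
denominators, $R=P/Q$ has the form required in (D).

The polynomial $P+Q$ has positive coefficients in all degrees $0,\ldots,d$. So
$(P+Q)/(1+y)^d$ is regular and positive on the closed cube of $(z,s)$-space.
Since $r=P/(P+Q)$, assertion~1 follows. Finally,
$$
w=\frac{yQ-P}{(1+y)(P+Q)}
=\frac{y+\omega}{1+y}\cdot\frac{(1+y)^d}{P+Q}\cdot\gamma ,
$$
and the first two factors are regular and positive on that cube. This proves
assertions 2 and~3.
\end{proof}

Keep this notation. For $i\in J$, define $\beta_i\colon\cube\to\cube$ by
\begin{equation}\label{eq:beta}
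u_j\ \to\ (1-u_j)\,u_i+u_j\,r(z,u_i)=u_i-u_j\,w(z,u_i),\qquad
j\in J\setminus\{i\}.
\end{equation}
In the variables $X$, this reads $x_j\to(x_i+tR(x_i))/(1+t)$ with
$t=x_j(1+x_i)/(1+R(x_i))$. So $\beta_i$ is the $i$-th substitution of the
difference step, followed by stretches.

\begin{lemma}\label{lem:lift}
In the situation of Lemma~\ref{lem:normal}, there is a composition $\Psi$ of
stretches such that, for every $i\in J$, the map $\psi\circ\Psi\circ\beta_i$
lifts to an admissible chart of level $k+1$.
\end{lemma}

\begin{proof}
Let $c=(c_{ji})$ be parameters indexed by the ordered pairs of distinct elements
of $J$. Let $\Psi_c$ be the composition, in a fixed order, of the maps
$$u_j\to u_j+c_{ji}\,u_j(1-u_j)\,w(z,u_i).$$
For small rational $c$ these are stretches, by Lemma~\ref{lem:stretch}. Fix
$i\in J$.

\emph{The lift.} Let $Z'=\psi^{-1}(C_k)$. By Lemma~\ref{lem:normal}(3), $\Psi_c$
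is the identity on $Z'$ near $\cube$. Consider $(c,u)$-space near
$\{0\}\times\cube$. There the preimage of $Z'$ under $(c,u)\mapsto\Psi_c(u)$ is
smooth of codimension $|J|$ and contains $\{(c,u):u\in Z'\}$. The two varieties
have the same points on $\{0\}\times\cube$, so they coincide on a Zariski
neighborhood of this set. By \eqref{eq:beta}, their ideal pulls back under
$\beta_i$ to the principal ideal generated by $w(z,u_i)$. The universal property
of the blow-up now gives a lift $\theta(c,u)\in Y_{k+1}$ of
$\psi(\Psi_c(\beta_i(u)))$ that is regular near $\{0\}\times\cube$. Write
$\theta_c=\theta(c,\cdot)$.

The map $\theta_0$ is a chart. Indeed, where $w(z,u_i)\ne0$, the map $\beta_i$
has invertible differential and its value is not on $Z'$. Where $w(z,u_i)=0$,
the functions $z$, $w(z,u_i)$ and $u_j-u_i$ $(j\in J\setminus\{i\})$ are local
coordinates at the image point, and $Z'$ is a coordinate subspace. In these
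coordinates $\beta_i$ is $(z,w,u_j)\mapsto(z,w,-u_jw)$, a standard chart of the
blow-up. By compactness, $\theta_c$ is a chart for all small rational $c$.

\emph{Transversality of the family.} Let $k<l<N$, $p\in\cube$ and
$\xi\in C_l(\R)$, with $\theta_0(p)=\pi(\xi)$. We claim that the tangent space
of $Y_{k+1}(\R)$ at this point is spanned by
\begin{equation}\label{eq:span}
d\theta_0(T_p),\qquad d\pi\big(T_\xi C_l(\R)\big),\qquad
\frac{\partial\theta}{\partial c_{ji}}(0,p)\quad(j\in J\setminus\{i\}).
\end{equation}
Put $q=\beta_i(p)$.

Suppose that $p_i\in\{0,1\}$. On the facet $u_i=0$ the map $\beta_i$ is the
identity, and on the facet $u_i=1$ it is $u_j\to1-u_j$, $j\in J\setminus\{i\}$.
Hence $d\beta_i(T_p)=T_q$. Moreover $w(z,u_i)=\pm1$ on these facets, so
$Y_{k+1}\to Y_k$ is a local isomorphism at $\theta_0(p)$. The claim follows from
\eqref{eq:T} for $\psi$ at $q$.

Suppose that $0<p_i<1$. Then $0<q_j<1$ for all $j\in J$, by
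Lemma~\ref{lem:normal}(1). For $j\in J\setminus\{i\}$ we have
$d\beta_i(\partial_j)=-w\,\partial_j$, while the derivative of
$\Psi_c\circ\beta_i$ with respect to $c_{ji}$ at $c=0$ is
$q_j(1-q_j)\,w\,\partial_j$. Therefore
$$
\frac{\partial\theta}{\partial c_{ji}}(0,p)=-q_j(1-q_j)\,d\theta_0(\partial_j)
$$
where $w\ne0$, and by continuity also where $w=0$. Since $\partial_i\in T_p$,
the span of \eqref{eq:span} contains $d\theta_0(W)$, where $W$ is the common
kernel of the $du_a$ with $a\notin J$ and $p_a\in\{0,1\}$. These indices $a$ are
exactly those with $q_a\in\{0,1\}$. The map $\beta_i$ does not change $u_a$. So
the local coordinate $u_a$ given by $\theta_0$ on $Y_{k+1}(\R)$ is the pull-back
of the local coordinate $u_a$ given by $\psi$ on $Y_k(\R)$. By \eqref{eq:T} for
$\psi$, the differentials of these coordinates are independent on
$T_\xi C_l(\R)$. This says that $d\theta_0(W)$ and $d\pi(T_\xi C_l(\R))$ span
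the tangent space, and the claim is proved.

\emph{The choice of $c$.} Let $\Gamma$ be an open face of $\cube$, with affine
span $A$. For $p\in\overline\Gamma$, the space $T_p$ is parallel to $A$. By the
claim, the restriction of $\theta$ to $\{(c,u):u\in A\}$ is transversal to
$\pi\colon C_l(\R)\to Y_{k+1}(\R)$ along $\{0\}\times\overline\Gamma$. As
$\overline\Gamma$ and $C_l(\R)$ are compact, it is transversal on
$V\times\Gamma$ for a small ball $V$ about $0$. So
$$\{(c,u,\xi)\in V\times\Gamma\times C_l(\R):\ \theta(c,u)=\pi(\xi)\}$$
is a manifold. If $c$ is a regular value of its projection to $V$, then
$\theta_c$ satisfies \eqref{eq:T} for this $l$ at all points of $\Gamma$. There
are finitely many triples $(i,l,\Gamma)$. By Sard's theorem, some small rational
$c$ is a regular value for all of them. Take $\Psi=\Psi_c$.
\end{proof}

\begin{theorem}\label{thm:system}
Let $f_1,\ldots,f_m\in\Q[X]$ be nonzero. The system $f_1>0,\ldots,f_m>0$ has no
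solution in $\R^n_+$ if and only if there is a substitution tree with the
following property: for each leaf $\varphi$ there is a nonempty set
$L\subseteq\{1,\ldots,m\}$ such that
$$\core\Big(-\prod_{\nu\in L}f_\nu\circ\varphi\Big)$$
is trivially positive.
\end{theorem}

\begin{proof}
$\Leftarrow$: The tuple $(f_\nu\circ\varphi)_\nu$ is not solvable at any leaf.
By \eqref{eq:equiv}, $(f_\nu)_\nu$ is not solvable. By continuity, the system
has no solution in $\R^n_+$.

$\Rightarrow$: The system $F_1>0,\ldots,F_m>0$ has no solution in $\R^n$. Call a
tuple of nonzero rational functions \emph{closed} if the core of minus some
nonempty subproduct is trivially positive. Call it \emph{refutable} if a finite
tree of steps (B), (S), (D) turns it into closed tuples. Regard
$F=(F_1,\ldots,F_m)$ as a tuple of rational functions on each $Y_k$. We prove
the following by descending induction on $k$:
\begin{center}
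\emph{$F\circ\varphi$ is refutable for every admissible chart $\varphi$ of
level $k$.}
\end{center}
It suffices to find, for each $p\in\cube$, a rational box $\Pi$ that is a
neighborhood of $p$ in $\cube$ and for which $F\circ\varphi_\Pi$ is refutable.
Indeed, finitely many such boxes cover $\cube$, and they form a box step.

Let $k=N$. By the normal crossings property,
$$F_\nu\circ\varphi=e_\nu\prod_{j}h_j^{\,a_{\nu j}},\qquad
a_{\nu j}\in\mathbb Z,$$
where $e_\nu$ and $h_j$ are rational functions regular at $p$, $e_\nu(p)\ne0$,
and the $h_j$ vanish at $p$ with independent differentials. Write the sign of
$e_\nu(p)$ as $(-1)^{\epsilon_\nu}$. Every pattern of signs $(-1)^{\tau_j}$ of
the $h_j$ occurs on an open subset of $\R^n$ arbitrarily near $p$. A general
point of such a set is mapped to a point of $\R^n\subset Y_0(\R)$. Hence the
linear system
$$\sum_j a_{\nu j}\tau_j\equiv\epsilon_\nu\pmod 2,\qquad \nu=1,\ldots,m,$$
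has no solution. So the sum of some set $L$ of its equations reads $0\equiv1$.
It follows that
$$-\prod_{\nu\in L}F_\nu\circ\varphi=h^2E(u),$$
where $h$ is a rational function and $E$ is a square-free polynomial with
$E(p)>0$.

Let $d_i=\deg_{u_i}E$. After the substitution for a box $\Pi$ containing $p$,
the function $E$ becomes $E_\Pi(X)/\prod_i(1+x_i)^{d_i}$. Here $E_\Pi$ is a
square-free polynomial, not divisible by any $1+x_i$. As $\Pi$ shrinks to $p$,
its coefficients tend to those of $E(p)\prod_i(1+x_i)^{d_i}$. So $E_\Pi$ is
trivially positive for small $\Pi$. The core in question is
$E_\Pi\prod_{d_i\text{ odd}}(1+x_i)$, and $F\circ\varphi_\Pi$ is closed.

Let $k<N$. If $\varphi(p)\notin C_k$, use Lemma~\ref{lem:generic} to choose
$\Pi$ so that $\varphi_\Pi$ is admissible and $\varphi(\Pi)$ misses $C_k$. Then
$\varphi_\Pi$ lifts to an admissible chart of level $k+1$, and the induction
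hypothesis applies. If $\varphi(p)\in C_k$, take $\Pi$, $\Lambda$, $J$ and
$\Psi$ from Lemmas~\ref{lem:normal} and~\ref{lem:lift}. By induction, the tuples
$$F\circ\varphi_\Pi\circ\Lambda\circ\Psi\circ\beta_i,\qquad i\in J,$$
are refutable. They arise from $F\circ\varphi_\Pi$ by stretches, one difference
step, and further stretches. So $F\circ\varphi_\Pi$ is refutable. This completes
the induction.

Finally, take the chart $\varphi$ of Lemma~\ref{lem:generic}(1). The tuple
$F\circ\varphi$ is the result of applying a fold to $(f_1,\ldots,f_m)$, and it
is refutable.
\end{proof}

The main result is the case $m=1$.

\begin{theorem}\label{thm:main}
Let $f\in\Q[X]$ be nonzero. Then $f\in\PSD$ if and only if some run of NSDS
answers ``$f\in\PSD$'', and $f\notin\PSD$ if and only if some run answers
``$f\notin\PSD$''. A terminating run can be computed from $f$.
\end{theorem}

\begin{proof}
All answers are correct by \eqref{eq:equiv}. If $f\in\PSD$, follow the tree
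given by Theorem~\ref{thm:system} for $f_1=-f$. If $f\notin\PSD$, the polynomial
produced in N1 is negative at a rational point $q\in O$, and the stretches
$x_i\to q_ix_i$ make it trivially negative. The finite sequences of choices can
be enumerated and tested, so a search finds a terminating run.
\end{proof}

In particular, NSDS proves the inequalities in \cite{XY} and \cite{Sloth} on
which linear substitutions fail. For an example of the difference step, let
\begin{equation}\label{eq:example}
f_*=(x_1-x_2)^4+(x_1x_2-1-x_3^3)^4 .
\end{equation}
Its zeros form the elliptic curve $x_1=x_2$, $x_1^2=1+x_3^3$. Take $J=\{1,2\}$
and $R(y)=(1+x_3^3)/y$. The substitution for $i=1$ is
$x_2\to\big(x_1^2+x_2(1+x_3^3)\big)/\big(x_1(1+x_2)\big)$. With
$$h=\frac{x_1^2-1-x_3^3}{x_1(1+x_2)},$$
it takes $x_1-x_2$ to $x_2h$ and $x_1x_2-1-x_3^3$ to $x_1h$. So $f_*$ becomes
$h^4(x_1^4+x_2^4)$. The case $i=2$ is symmetric. Here one difference step
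suffices, and no fold is needed.

\section{Necessity of the nonlinear features}

In this section $n=3$, and substitutions may have real coefficients. Besides
$f_*$ from \eqref{eq:example}, consider
$$f_{**}=(x_1^2-1-x_3^3)^4+x_2^4,$$
which vanishes on an elliptic curve in the boundary of the orthant.

\begin{definition}
A finite set $\Phi$ of substitutions \emph{proves} $f$ if the images of $O$
under its members are together dense in $\R^3_+$, and $\core(f\circ\varphi)$ is
trivially positive for every $\varphi\in\Phi$.
\end{definition}

The next lemma is a local form of a classical descent argument; compare
\cite[Section~2]{Reid}.

\begin{lemma}\label{lem:descent}
Let $A$ be the ring of real rational functions regular at a point of $\R^3$.
Suppose that $a,b\in A$ are nonzero and that $a^4+b^4$ is a unit of $A$ times
the square of a rational function. Then one of $a,b$ divides the other in $A$.
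\end{lemma}

\begin{proof}
The ring $A$ is factorial. Dividing by the greatest common divisor, we may
assume that $a,b$ are coprime. Suppose that neither is a unit. They remain
coprime nonunits in the ring of convergent complex power series at the point.
This ring is factorial, and its units are squares. The four factors $a-\zeta b$,
$\zeta^4=-1$, are pairwise coprime, so each is a square.

Among all pairs of coprime nonunits with four pairwise nonproportional linear
combinations that are squares, choose one for which the smaller of the two
orders of vanishing is least. Write two of the combinations as $\alpha^2$ and
$\beta^2$. Up to constant factors, the others are $\alpha^2-\mu_1\beta^2$ and
$\alpha^2-\mu_2\beta^2$, with $\mu_1\ne\mu_2$ nonzero. The four elements
$\alpha\pm\sqrt{\mu_i}\,\beta$ are pairwise coprime, hence squares. So
$(\alpha,\beta)$ is a pair of the same kind with half the order, a
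contradiction.
\end{proof}

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item No finite set of subtraction-free substitutions proves $f_{**}$.
\item Suppose that $\Phi$ proves $f_*$, and that each member of $\Phi$ is either
subtraction-free or a fold followed by a subtraction-free substitution. Then
some member of $\Phi$ maps a two-dimensional subset of $O$ into the zero curve
of $f_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f=a^4+b^4$ be either polynomial, written as above, and let $C$ be the curve
$a=b=0$. Suppose that $\Phi$ proves $f$ and has the form stated in the relevant
part. We first pass to maps that are regular on a closed cube.

Fix $\varphi\in\Phi$, and write the components of its subtraction-free part as
$P_i/Q_i$. Consider the trivially positive polynomials $P_i$, $Q_i$, $P_i+Q_i$
and $\core(f\circ\varphi)$. Divide $\R^3$ into finitely many simplicial cones
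with integer generators, so that for each cone and each of these polynomials one
exponent vector minimizes $\langle w,\cdot\rangle$ for all $w$ in the cone. A
cone with generators $w_1,w_2,w_3$ gives the monomial map
$\mu(t)=\big(\prod_l t_l^{2w_{li}}\big)_{i}$. These maps are injective on
$(0,1]^3$, and their images cover $O$. Under $\mu$, each of our polynomials
becomes the square of a Laurent monomial times a polynomial that is positive on
$[0,1]^3$. The bounded functions $P_i/(P_i+Q_i)$ therefore become regular on
$[0,1]^3$.

We obtain finitely many maps $\chi=\varphi\circ\mu$, regular from $[0,1]^3$ to
$(\PP^1)^3$. Their images are compact, so they cover $\R^3_+$. Each $f\circ\chi$
is a square times a polynomial without zeros on $[0,1]^3$. By
Lemma~\ref{lem:descent},
\begin{equation}\label{eq:divides}
\text{at every $t\in[0,1]^3$ with $\chi(t)\in C$, one of $a\circ\chi$,
$b\circ\chi$ divides the other.}
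\end{equation}
We also recall that a rational map from a plane to an elliptic curve is
constant.

1. Let $q\in C\cap\R^3_+$, and write $q=\chi(t)$. The function
$b\circ\chi=x_2\circ\chi$ is a monomial times a unit at $t$. By
\eqref{eq:divides}, some coordinate $t_l$ vanishing at $t$ divides both
$a\circ\chi$ and $b\circ\chi$. So $\chi$ maps the plane $t_l=0$ into $C$, and is
constant on it with value $q$. There are finitely many pairs $(\chi,l)$, but
$C\cap\R^3_+$ is infinite. This is a contradiction.

2. Let $T_\chi=\{t\in[0,1]^3:\chi(t)\in C\cap O\}$. By \eqref{eq:divides}, the
ratio $(a\circ\chi:b\circ\chi)$ extends to a regular map to $\PP^1$ near
$T_\chi$. Together with $\chi$, it gives a semialgebraic map
$T_\chi\to(C\cap O)\times\PP^1(\R)$.

The images of these maps cover the target. Indeed, $da$ and $db$ are independent
along $C\cap O$. So any point of $C\cap O$ is a limit of points of
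$O\setminus C$ with a prescribed ratio $(a:b)$. Lift these points to the cubes
and pass to a convergent subsequence.

Hence some $T_\chi$ has a two-dimensional image. If $T_\chi$ meets a facet of
the cube in a two-dimensional set, then $\chi$ maps the plane of the facet into
$C$, and is constant on it. So the part of $T_\chi$ on the boundary of the cube
always has an image of dimension at most one. Thus $T_\chi\cap(0,1)^3$ contains
a two-dimensional set. Its image under $\mu$ is the required subset of $O$.
\end{proof}

Part 1 shows that the fold cannot be omitted from the main result. In part 2,
$f_*\circ\varphi$ vanishes inside $O$, so it is not subtraction-free, and the
square factors cannot be omitted. Also, $\varphi$ has an infinite fiber in $O$.
The substitutions (F), (B) and (S) have finite fibers in $O$, so the difference
step cannot be omitted. Nor can it be replaced by any subtraction-free
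substitutions with finite fibers in $O$, such as linear or monomial ones.

\section{Conclusion}

The obstruction found in \cite{XY} disappears once nonlinear substitutions and
square factors are allowed. Theorem~\ref{thm:main} does not say when the linear
algorithm KSDS terminates, and it leaves the following questions about NSDS
open.
\begin{enumerate}
\item In our construction, the number of difference steps on a branch is at most
the number of blow-ups in a resolution. The number of boxes comes from a
compactness argument. How large must a substitution tree be, in terms of the
number of variables, the degree and the coefficients?

\item Is there a simple rule that chooses the next step from the current
polynomial and always leads to termination, without computing a resolution or
searching through all runs?

\item Does Theorem~\ref{thm:main} remain true if box steps are restricted to
bisections and difference steps to $|J|=2$?
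\end{enumerate}

\end{document}
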